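# The exponent d/(d+1) in the stochastic homogenization of maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider random maximal monotone operators on $\mathbb R^{m\times d}$, $d\ge2$, that have growth of order $p\in(1,\infty)$ and depend locally on independent, identically distributed variables. Neither continuity nor strict monotonicity is assumed. We prove that, at every point of the homogenized graph, the Fitzpatrick-type gap of the cell problem on a cube of side $L$ has expectation $O(L^{-d/(d+1)})$. The same rate follows for the gap functions of Elias and Martínez-Legaz, and for the expected cell energy of convex integrands in this class. For $m\ge 2d^2-1$, a convex example shows that the main estimate, which is uniform in the macroscopic gradient, is optimal up to a power of $\log L$.

**Keywords:** Strong Fitzpatrick inequality; gap functions; maximal monotone operators; stochastic homogenization; optimal convergence rates

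## 1 Introduction

Elias and Martínez-Legaz [9] proved that the Fitzpatrick gap of a maximal monotone operator controls the distance to its graph, measured with $\frac1p\|\cdot\|^p+\frac1q\|\cdot\|_*^q$, and they built gap functions from such distances. The quadratic case is due to Voisei and Zălinescu [19]; see [7, 20] for its best constant. These inequalities need no strong monotonicity, so the gap remains a meaningful measure of error when solutions are neither unique nor stable.

This note determines how fast such a gap decays in a basic approximation problem: recovering the effective law of a random medium $\sigma(x)\in T(x,\nabla u(x))$, $\operatorname{div}\sigma=0$, from a cubic sample of side $L$. We assume that $d\ge2$, that the operators have growth of order $p\in(1,\infty)$, and that they depend locally on i.i.d. variables, as random checkerboards and Poisson inclusions of bounded size do. Theorem 11 gives the rate $L^{-d/(d+1)}$. The exponent depends neither on $p$ nor on the growth constants.

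A boundary layer of unit width would contribute only $L^{-1}$. Nevertheless, Theorem 15 shows that for systems with at least $2d^2-1$ components the exponent $d/(d+1)$ cannot be improved in an estimate uniform in the macroscopic gradient. We do not claim optimality for scalar equations.

Qualitative homogenization goes back to Dal Maso and Modica [8] for convex integrands; for multivalued operators see [5, 15, 18]. Algebraic rates with a small unspecified exponent were obtained by Armstrong and Smart [4] for uniformly convex integrands. Armstrong and Mourrat [3], whose subadditive quantity we use, treated uniformly monotone Lipschitz operators. Optimal estimates for smooth nondegenerate operators are due to Fischer and Neukamm [10] and to Clozeau and Gloria [6]. They are finer than ours where they apply, but they rest on linearization, and [6] leaves aside the degenerate $p$-Laplacian. For linear media the dependence on the ellipticity ratio is quantified in [2]; we do not track it.

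Our proof replaces linearization by an entropy argument. Marton's coupling [16] modifies the medium slightly so that it becomes independent of chosen coarse features of a solution. Convexity of the gap then allows us to average these features out. We use this twice: to obtain a second moment for the local energy, and to impose boundary conditions. Using concentration to bound a systematic error is an idea familiar from first-passage percolation [1]. Improving moment bounds by combining independence with Meyers' estimate appears, for linear equations, in [13].

Section 2 collects the tools, and Section 3 proves the moment bound. The main theorem and its consequences are in Section 4. Section 5 contains the example.

## 2 Preliminaries

Fix $d\ge2$, $m\ge1$, $p\in(1,\infty)$, $q:=p/(p-1)$ and $\Lambda\ge1$. Unless stated otherwise, $C$ denotes positive constants depending only on $d,m,p,\Lambda$. We set $Q_L:=(0,L)^d$ for $L\in\mathbb N$, and we call $\square_i:=i+[0,1)^d$, $i\in\mathbb Z^d$, a cell. The mean of $f$ over a set $D$ is written $(f)_D$.

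Let $E:=\mathbb R^{m\times d}$. For $z=(\xi,\eta)$ and $z'=(\xi',\eta')$ in $E\times E$, put
$$c(z):=\xi\cdot\eta,\qquad [z,z']:=\xi\cdot\eta'+\xi'\cdot\eta,\qquad g(z):=\tfrac1p|\xi|^p+\tfrac1q|\eta|^q .$$
Conjugates of functions on $E\times E$ are taken with respect to $[\cdot,\cdot]$. The Fitzpatrick function [11] of a maximal monotone operator $T:E\rightrightarrows E$ is
$$F_T(z):=\sup_{w\in gph\,T}\{[z,w]-c(w)\}.$$
It satisfies $F_T\ge c$, with equality exactly on $gph\,T$. The gap function of [9] for the inclusion $\eta\in T(\xi)$ is
$$G_{T-\eta,g}(\xi):=\tfrac12\inf_{w\in gph\,T}g(w-z).$$

**Theorem 1** [9, Corollary 6] *If $T:E\rightrightarrows E$ is maximal monotone, then $G_{T-\eta,g}(\xi)\le F_T(z)-c(z)$ for every $z=(\xi,\eta)$.*

We shall use the following classical criterion.

**Lemma 2** *A monotone operator $T:E\rightrightarrows E$ is maximal monotone if it has closed graph, is bounded on bounded sets, and has nonempty convex values at all points.*

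**Proof.** Suppose that $(\xi,\eta)\notin gph\,T$ is monotonically related to $gph\,T$. Choose $a\in E$ with $a\cdot(\eta'-\eta)<0$ for all $\eta'\in T(\xi)$. Any $\eta_t\in T(\xi+ta)$, $t>0$, satisfies $a\cdot(\eta_t-\eta)\ge0$. A cluster point of $\eta_t$ as $t\downarrow0$ gives a contradiction. ■

**Definition 3** *The class $\mathcal H$ consists of the convex functions $h:E\times E\to\mathbb R$ such that $h\ge c$, the set $\{h=c\}$ is the graph of a maximal monotone operator $T_h$, and*
$$\Lambda^{-1}g-\Lambda\le h\le\Lambda(1+g).\tag{1}$$

Every $h\in\mathcal H$ satisfies
$$h\ge F_{T_h},\qquad h^*\ge F_{T_h}\ge c.\tag{2}$$
For the first inequality, take $w\in gph\,T_h$ and differentiate $(1-t)c(w)+th(z)\ge c(w+t(z-w))$ at $t=0^+$. For the second, restrict the supremum defining $h^*$ to $gph\,T_h$.

**Example 4** In both cases below, $\Lambda$ depends only on $p$ and $\lambda\ge1$.

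(a) Let $T$ be any maximal monotone operator with growth of order $p$, meaning that $c\ge\lambda^{-1}g-\lambda$ on $gph\,T$. Then $F_T(z)\le\lambda^{-1}g(\lambda z)+\lambda$. Hence $h:=\max\{F_T,\lambda^{-1}g-\lambda\}$ belongs to $\mathcal H$, and $T_h=T$.

(b) Let $W:E\to\mathbb R$ be convex, with
$$\lambda^{-1}|\xi|^p-\lambda\le W(\xi)\le\lambda(1+|\xi|^p).\tag{3}$$
Then $h(\xi,\eta):=W(\xi)+W^*(\eta)$ belongs to $\mathcal H$, and $T_h=\partial W$.

Let $Q$ be a cube, and let $H$ be a Borel function with $H(x,\cdot)\in\mathcal H$ for $x\in Q$. We abbreviate $H(x,Z(x))$ to $H(Z)$. Let $X\subset L^p(Q;E)$ be a closed subspace of fields with mean zero, and let $X^\perp\subset L^q(Q;E)$ be its annihilator. A *solution with slope $\xi$* is a field
$$Z\in\mathcal Z_\xi:=(\xi+X)\times X^\perp\quad\text{such that}\quad H(Z)=c(Z)\ \text{ a.e.}$$
The next result is essentially known (compare [5]). Its proof follows the duality argument of [9, Theorem 5].

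**Proposition 5** *For every $\xi$, the solutions with slope $\xi$ form a nonempty closed convex set, and they satisfy $(g(Z))_Q\le C(1+|\xi|^p)$. The means $(Z)_Q$ of the solutions with all slopes form the graph of a maximal monotone operator $T^X$.*

**Proof.** For $Z\in\mathcal Z_\xi$ and $Z'\in\mathcal Z_{\xi'}$ one has
$$([Z,Z'])_Q=[(Z)_Q,(Z')_Q],\qquad (c(Z))_Q=c((Z)_Q)=[(\xi,0),(Z)_Q].\tag{4}$$
Thus $\Gamma(Z):=(H(Z)-c(Z))_Q$ is nonnegative, convex, continuous and coercive on $\mathcal Z_\xi$. Let $Z$ minimize it.

The space $X\times X^\perp$ is its own annihilator for the pairing $([\cdot,\cdot])_Q$. By the subdifferential sum rule, the functional $(H(\cdot))_Q$ therefore has a subgradient $Z'\in\mathcal Z_\xi$ at $Z$. The conjugate of this functional is $(H^*(\cdot))_Q$ by [17], so
$$(H(Z)+H^*(Z'))_Q=([Z,Z'])_Q=(c(Z)+c(Z'))_Q.$$
By (2), $\Gamma(Z)=0$. The solutions are therefore the minimizers of $\Gamma$. Their bound follows from (1), (4) and Young's inequality.

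By (4), $T^X$ is monotone. Suppose that the means $z_n$ of solutions $Z_n$ converge to $z=(\xi,\eta)$. A weak cluster point $Z\in\mathcal Z_\xi$ has mean $z$ and satisfies $(H(Z))_Q\le\lim c(z_n)=c(z)$, so it is a solution. Lemma 2 now applies. ■

**Lemma 6 (Meyers' estimate)** *There is $\delta=\delta(d,m,p,\Lambda)\in(0,1]$ with the following property. Let $Z=(\nabla v,\sigma)\in L^p_{loc}\times L^q_{loc}$ satisfy $\operatorname{div}\sigma=0$ and $c(Z)\ge\Lambda^{-1}g(Z)-\Lambda$ in $\mathbb R^d$. Then $\rho:=1+g(Z)$ satisfies*
$$(\rho^{1+\delta})_Q\le C\,(\rho)_{3Q}^{1+\delta}\quad\text{for every cube }Q.$$

**Proof.** Test the equation with $\chi^p(v-(v)_{2Q})$, where $\chi$ is a cutoff between $Q$ and $2Q$. Young's inequality and the Sobolev–Poincaré inequality give $(\rho)_Q\le C(\rho^t)_{2Q}^{1/t}$, with $t:=\max\{\frac1p,\frac d{d+p}\}<1$. The conclusion is then Gehring's lemma [12, Chapter 6]. ■

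For a countably valued random variable $Y$, let $\operatorname{Ent}Y:=-\sum_y\mathbb P(Y=y)\log\mathbb P(Y=y)$. Entropy is subadditive. If $Y$ takes nonnegative integer values, comparison with a geometric law gives
$$\operatorname{Ent}Y\le2a+\mathbb E[Y]\log(1/a)\qquad(0<a\le\tfrac12).\tag{5}$$

The following lemma is a form of Marton's coupling inequality [16].

**Lemma 7** *Let $\omega=(\omega_1,\dots,\omega_n)$ be i.i.d. with values in a standard Borel space, and let $Y$ be a countably valued function of $\omega$. On an enlarged probability space there is a copy $\tilde\omega$ of $\omega$, independent of $Y$, such that the probabilities $\pi_i:=\mathbb P(\tilde\omega_i\ne\omega_i\mid\omega)$ satisfy*
$$\sum_i\mathbb E\,\pi_i^2\le2\operatorname{Ent}Y.$$

**Proof.** Let $P$ be the law of $\omega_1$, and let $m_i(y,\omega_{\le i}):=\mathbb P(Y=y\mid\omega_{\le i})$. Given $(Y,\omega_{<i})$, the variable $\omega_i$ has $P$-density
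$$f_i(t):=m_i(Y,\omega_{<i},t)/m_{i-1}(Y,\omega_{<i}).$$
Using fresh randomness for each $i$, put $\tilde\omega_i:=\omega_i$ with probability $\min\{1,1/f_i(\omega_i)\}$. Otherwise draw $\tilde\omega_i$ from the probability measure proportional to $(1-f_i)_+P$.

Given $(Y,\omega_{<i},\tilde\omega_{<i})$, the density of $\omega_i$ is still $f_i$. Hence that of $\tilde\omega_i$ is $\min\{f_i,1\}+(1-f_i)_+=1$. So $\tilde\omega$ has law $P^{\otimes n}$ and is independent of $Y$.

Since $(f-1)_+^2/f\le2(f\log f-f+1)$, we have
$$\mathbb E\,\pi_i^2\le\mathbb E\int\frac{(f_i-1)_+^2}{f_i}\,dP\le2\,\mathbb E\log f_i(\omega_i).$$
Finally, $\prod_if_i(\omega_i)=1/m_0(Y)$, so the right-hand sides add up to $2\operatorname{Ent}Y$. ■

## 3 A moment bound for correctors

**Definition 8** *Let $\omega=(\omega_i)_{i\in\mathbb Z^d}$ be i.i.d. with values in a standard Borel space. A random medium is a family $H(\omega,x,\cdot)\in\mathcal H$ of the form*
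$$H(\omega,x,z)=H_0\big((\omega_{i+j})_{|j|_\infty\le1},\,x-i,\,z\big)\qquad(x\in\square_i),$$
*where $H_0$ is a Borel function.*

Dependence on the variables within any other fixed distance reduces to this case by grouping cells and rescaling. All probability spaces are taken to be complete.

Fix a random medium and a slope $\xi$ with $|\xi|\le1$. Let $N\ge4$ be a power of $2$. In this section $\omega$ denotes the periodic extension of $(\omega_i)_{i\in\{0,\dots,N-1\}^d}$.

Apply Proposition 5 on $Q_N$, with $X$ the space of gradients of periodic $W^{1,p}$ functions. The *corrector*
$$Z=Z(\omega)=(\xi+\nabla u,\sigma)$$
is the solution that minimizes the strictly convex functional $(g(Z))_{Q_N}$, extended periodically. It is measurable in $\omega$ by the measurable selection theorem. By uniqueness it commutes with integer translations, so its law is invariant under them. Put
$$\rho:=1+g(Z),\qquad e_i:=\int_{\square_i}\rho,\qquad z_N=(\xi,\eta_N):=\mathbb E\,(Z)_{Q_N}.$$
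By Proposition 5, $(\rho)_{Q_N}\le C$ and $|z_N|\le C$.

**Lemma 9** *Let $Y$ be a countably valued function of $\omega$, let $\tilde\omega$ be given by Lemma 7, and set $\tilde Z:=\mathbb E[Z(\omega)\mid\tilde\omega]\in\mathcal Z_\xi$. For $L\le N$ and $1<r\le2$,*
$$\mathbb E\,(H(\tilde\omega,\tilde Z))_{Q_L}\le c(z_N)+C\,(\mathbb E\,e_0^r)^{1/r}\Big(\frac{\operatorname{Ent}Y}{L^d}\Big)^{1-1/r}.$$

**Proof.** By Jensen's inequality, the left-hand side is at most $\mathbb E\,(H(\tilde\omega,Z))_{Q_L}$. On $\square_i$ we have $H(\tilde\omega,Z)=c(Z)$ unless $\tilde\omega_{i+j}\ne\omega_{i+j}$ for some $|j|_\infty\le1$. In all cases $H(\tilde\omega,Z)\le c(Z)+C\rho$. Moreover, $\mathbb E\,(c(Z))_{Q_L}=c(z_N)$, by stationarity and (4). So the excess over $c(z_N)$ is at most
$$CL^{-d}\sum_{|j|_\infty\le1}\ \sum_{i\in\{0,\dots,L-1\}^d}\mathbb E[e_i\pi_{i+j}].$$
Apply Hölder's inequality and Lemma 7, noting that $\pi_i^{r/(r-1)}\le\pi_i^2$. ■

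**Proposition 10** *One has $\mathbb E\,e_0^2\le C$, uniformly in $N$.*

**Proof.** Let $\mathcal D_s$ be the partition of $Q_N$ into cubes of side $s\in\{1,2,4,\dots,N\}$. We consider two statements, in which the constants may also depend on $r$ or $b$, but not on $N$ or $s$.

- $M(r)$: $\ \mathbb E\,e_0^r\le C$.
- $A(b)$: there is $K\ge1$ such that $\mathbb E\big[(\rho)_B\mathbf 1_{\{(\rho)_B>K\}}\big]\le Cs^{-db}$ for all $s$ and all $B\in\mathcal D_s$.

The statement $A(0)$ is clear, and $M(1+\delta)$ follows from Lemma 6 with $Q=Q_N$.

*Step 1. If $1<r\le2$, then $M(r)$ and $A(b)$ imply $A(b')$ for $0\le b'<(1-\frac1r)(1+b)$.*

Fix $s$ and let $Y=(Y_B)_{B\in\mathcal D_s}$, where $Y_B:=\lceil(\rho)_B\rceil\mathbf 1_{\{(\rho)_B>K\}}$. Then $\mathbb E\,Y_B\le Cs^{-db}$, and (5) with $a=s^{-db}/2$ gives
$$N^{-d}\operatorname{Ent}Y\le Cs^{-d(1+b)}\log(2s).\tag{6}$$
Take $\tilde\omega$ and $\tilde Z$ as in Lemma 9. We have $(\rho)_B\le K+Y_B$, and $Y_B$ is independent of $\tilde\omega$. Therefore, almost surely and for every $B\in\mathcal D_s$,
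$$(1+g(\tilde Z))_B\le\mathbb E[(\rho)_B\mid\tilde\omega]\le K+\mathbb E\,Y_B\le C.\tag{7}$$

We now compare $\tilde Z$ with the exact corrector $Z':=Z(\tilde\omega)$, which has the same law as $Z$. Put $\rho':=1+g(Z')$ and
$$\Delta:=H(\tilde\omega,\tilde Z)+c(Z')-[Z',\tilde Z].$$
The first inequality in (2) shows that $\Delta\ge0$. By (1) and Young's inequality,
$$\Delta\ge\frac{\rho'}{2\Lambda}-C(1+g(\tilde Z)).$$
In view of (7), there is a constant $K'\ge1$ such that
$$(\rho')_B\mathbf 1_{\{(\rho')_B>K'\}}\le4\Lambda\,(\Delta)_B\qquad(B\in\mathcal D_s).\tag{8}$$
On the other hand, (4), Lemma 9 and (6) yield
$$\mathbb E\,(\Delta)_{Q_N}=\mathbb E\,(H(\tilde\omega,\tilde Z))_{Q_N}-c(z_N)\le C\big(s^{-d(1+b)}\log(2s)\big)^{1-1/r}.$$
Averaging (8) over $B$ and using stationarity, we obtain $A(b')$.

*Step 2. If $b>0$, then $A(b)$ implies $M(t)$ for $1+\delta\le t<(1+\delta)(1+b)$.*

Call a dyadic cube $B$ good if $(\rho)_{3B}\le K$, and bad otherwise. After increasing $K$, the cube $Q_N$ is always good. If $B\in\mathcal D_s$ is bad, then $\rho$ has mean larger than $K$ on one of the $3^d$ cubes of side $s$ that form $3B$. Hence $\mathbb P(B\text{ is bad})\le Cs^{-db}$.

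A good cell has $e_i\le3^dK$. Every other cell of $Q_N$ lies in a bad cube $B\in\mathcal D_s$, for some $s$, whose parent is good. Lemma 6 applied to the parent gives $\sum_{\square_i\subset B}e_i^{1+\delta}\le Cs^d$, and therefore $\sum_{\square_i\subset B}e_i^t\le Cs^{dt/(1+\delta)}$. Summing over all dyadic cubes, taking expectations and dividing by $N^d$, we get
$$\mathbb E\,e_0^t\le C+C\sum_{s=1,2,4,\dots}s^{-d-db+dt/(1+\delta)}\le C.$$

*Step 3. Iteration.*

The map $b\mapsto(1-\frac1r)(1+b)$ is an increasing contraction with fixed point $r-1$. Starting from $A(0)$, finitely many applications of Step 1 thus show that $M(r)$ implies $A(b)$ for any given $b\in[0,r-1)$. By Step 2, for $1<r\le2$ the statement $M(r)$ implies $M(t)$ for every $1\le t<(1+\delta)r$. Starting from $M(1+\delta)$, we reach $M(2)$ in finitely many steps. ■

## 4 Main result

Let $\mathcal V(Q)$ be the space of pairs $V=(\nabla\varphi,\tau)$ such that $\varphi\in W_0^{1,p}(Q;\mathbb R^m)$ and $\tau\in L^q(Q;E)$ annihilates $\nabla W^{1,p}(Q;\mathbb R^m)$. Such pairs satisfy $(V)_Q=0$ and $(c(V))_Q=0$. Following [3], for a random medium we define
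$$\nu_L(z):=\inf_{V\in\mathcal V(Q_L)}(H(\omega,z+V))_{Q_L}.$$
This function is convex and $\nu_L\ge c$. We call $\nu_L-c$ the gap of the cell problem.

Gluing test fields shows that $\mathbb E\,\nu_{kL}\le\mathbb E\,\nu_L$ for $k\in\mathbb N$. Hence
$$\bar H:=\inf_L\mathbb E\,\nu_L=\lim_{n\to\infty}\mathbb E\,\nu_{n!}$$
is convex and $\bar H\ge c$. It satisfies (1), by Jensen's inequality and the choice $V=0$. The *homogenized operator* $\bar T$ is defined by $gph\,\bar T:=\{\bar H=c\}$. It is monotone by midpoint convexity of $\bar H$, and bounded on bounded sets by (1).

**Theorem 11** *Let $d\ge2$, and let $H$ be a random medium in the sense of Definition 8. Then $\bar T$ is maximal monotone with domain $E$, and*
$$\mathbb E\,|\nu_L(z)-c(z)|\le C\,(1+|\xi|^p)\,L^{-\frac d{d+1}}\tag{9}$$
*for every $z=(\xi,\eta)\in gph\,\bar T$ and every $L\in\mathbb N$. The constant depends only on $d,m,p,\Lambda$.*

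**Proof.** Assume first that $|\xi|\le1$. Let $Z=(\xi+\nabla u,\sigma)$ be the corrector with period $N\ge L+2$, and put $s:=\lceil L^{1/(d+1)}\rceil$.

*Step 1. Potentials.*

Let $\beta:=(\sigma)_{Q_N}-\eta_N$, so that $\mathbb E\beta=0$. Using the periodic inverse Laplacian, define on $\mathbb R^d$
$$S_{ajk}:=\Delta^{-1}(\partial_k\sigma_{aj}-\partial_j\sigma_{ak})+\frac{\beta_{aj}x_k-\beta_{ak}x_j}{d-1}.$$
This tensor is skew in $(j,k)$, and $(\operatorname{div}S)_{aj}:=\sum_k\partial_kS_{ajk}$ equals $(\sigma-\eta_N)_{aj}$. Thus $Z=z_N+(\nabla u,\operatorname{div}S)$.

Write $\Phi:=(u,S)$ and $\gamma(\Phi):=|u|^p+|S|^q$, and define $\gamma(\nabla\Phi)$ likewise. The Calderón–Zygmund inequality and stationarity give
$$\mathbb E\int_{\square_i}\gamma(\nabla\Phi)\le C\qquad(i\in\mathbb Z^d).\tag{10}$$

*Step 2. Coding the boundary values.*

Let $\Sigma:=\{x\in Q_L:\operatorname{dist}(x,\partial Q_L)<s\}$, and let $\mathcal B$ be the family of cubes $s\square_i$ that meet $\Sigma$. It has at most $C(L/s)^{d-1}$ members. Join two of them if their closures intersect. Since $d\ge2$, the set $\Sigma$ is connected, and so is this graph.

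Fix $B_0\in\mathcal B$ and subtract a constant from $\Phi$ so that $(\Phi)_{B_0}=0$. Taking integer parts componentwise, put
$$Y_B:=\lfloor(\Phi)_B/s\rfloor,\qquad Y:=(Y_B)_{B\in\mathcal B}.$$
For adjacent $B$ and $B'$, Poincaré's inequality on $3B$ and (10) give $\mathbb E|Y_B-Y_{B'}|\le C$. By (5), applied to the positive and negative parts of each component, $\operatorname{Ent}(Y_B-Y_{B'})\le C$. Since $Y$ is determined by its increments along a spanning tree,
$$\operatorname{Ent}Y\le C(L/s)^{d-1}.$$
Take $\tilde\omega$ and $\tilde Z$ as in Lemma 9. That lemma with $r=2$, together with Proposition 10, yields
$$\mathbb E\,(H(\tilde\omega,\tilde Z))_{Q_L}\le c(z_N)+C\,(s^{d-1}L)^{-1/2}.\tag{11}$$

*Step 3. Cutting off.*

Let $\tilde\Phi=(\tilde u,\tilde S):=\mathbb E[\Phi\mid\tilde\omega]$, so that $\tilde Z=z_N+(\nabla\tilde u,\operatorname{div}\tilde S)$.

The gradient of $\mathbb E\Phi$ is $\mathbb Z^d$-periodic and has mean zero, because $\mathbb E\beta=0$. So $\mathbb E\Phi$ is itself $\mathbb Z^d$-periodic. It follows that $\mathbb E(\Phi)_B=\mathbb E(\Phi)_{B_0}=0$, and hence $|\mathbb E\,Y_B|\le C$, for all $B\in\mathcal B$. Since $Y$ is independent of $\tilde\omega$,
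$$\tilde\Phi/s=\mathbb E[\Phi/s-Y_B\mid\tilde\omega]+\mathbb E\,Y_B.$$
The inequalities of Jensen and Poincaré and (10) now give
$$\mathbb E\,\big(\gamma(\tilde\Phi/s)\big)_B\le C\qquad(B\in\mathcal B).\tag{12}$$

Let $\chi:=\min\{1,\operatorname{dist}(\cdot,\partial Q_L)/s\}$ and $V:=(\nabla(\chi\tilde u),\operatorname{div}(\chi\tilde S))$. The tensor $\chi\tilde S$ is skew and belongs to $W_0^{1,q}(Q_L)$, so $V\in\mathcal V(Q_L)$. On $Q_L\setminus\Sigma$ we have $z_N+V=\tilde Z$. On $\Sigma$, (1) gives
$$H(\tilde\omega,z_N+V)-H(\tilde\omega,\tilde Z)\le C\big(1+g(\tilde Z)+\gamma(\tilde\Phi/s)\big).$$
By (12) and the bound $\mathbb E(g(\tilde Z))_B\le\mathbb E(\rho)_B\le C$, the expected integral of the right-hand side over $\Sigma$ is at most $CsL^{d-1}$.

Since $N\ge L+2$, the restriction of $H(\tilde\omega,\cdot,\cdot)$ to $Q_L$ has the law of the original medium. With (11), we conclude that
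$$\mathbb E\,\nu_L(z_N)-c(z_N)\le C(s^{d-1}L)^{-1/2}+C\,\frac sL\le CL^{-\frac d{d+1}}.\tag{13}$$

*Step 4. Passing to the whole graph.*

Let $(\xi,\eta)$ be a cluster point of $z_N$ as $N\to\infty$. Each $\mathbb E\,\nu_L$ is finite and convex, hence continuous. So (13) holds at $(\xi,\eta)$ for all $L$.

If $|\xi|>1$, put $t:=|\xi|^p$ and apply this result to the rescaled medium
$$(\xi',\eta')\mapsto t^{-1}H(\omega,x,t^{1/p}\xi',t^{1/q}\eta'),$$
which again takes values in $\mathcal H$. We find that for every $\xi\in E$ there is $\eta$ such that
$$\mathbb E\,\nu_L(\xi,\eta)-\xi\cdot\eta\le C(1+|\xi|^p)L^{-\frac d{d+1}}\quad\text{for all }L.\tag{14}$$

Let $T'(\xi)$ be the set of all $\eta$ that satisfy (14). The operator $T'$ has closed graph and nonempty convex values, and $gph\,T'\subset gph\,\bar T$. By Lemma 2 it is maximal monotone. Since $\bar T$ is monotone, $T'=\bar T$. As $\nu_L\ge c$, this proves (9). ■

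The strong Fitzpatrick inequality turns Theorem 11 into a statement about exact solutions in the sample. Let $X$ be a closed subspace with
$$\nabla W_0^{1,p}(Q_L;\mathbb R^m)\subset X\subset\{\nabla u:\ u\in W^{1,p}(Q_L;\mathbb R^m),\ (\nabla u)_{Q_L}=0\}.$$
Dirichlet, periodic and Neumann conditions are all of this form. Let $T_L:=T^X$ be the random operator of Proposition 5, which relates the mean gradient to the mean flux.

**Corollary 12** *Under the assumptions of Theorem 11, every $(\xi,\eta)\in gph\,\bar T$ satisfies*
$$\mathbb E\,G_{T_L-\eta,g}(\xi)\le C(1+|\xi|^p)L^{-\frac d{d+1}}.$$

**Proof.** Let $z=(\xi,\eta)$, let $Z$ be a solution with mean $w$, and let $V\in\mathcal V(Q_L)$. Then $([V,Z])_{Q_L}=0$. By (2) and (4),
$$(H(z+V))_{Q_L}\ge([z+V,Z]-c(Z))_{Q_L}=[z,w]-c(w).$$
Hence $F_{T_L}\le\nu_L$, and Theorems 1 and 11 apply. ■

Since resolvents are nonexpansive, it follows that $(I+T_L)^{-1}\to(I+\bar T)^{-1}$ pointwise in probability. In particular, $\bar T$ depends only on the operators of the medium, and not on the functions chosen to represent them.

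**Corollary 13** *Let $d\ge2$. Let $W(\omega,x,\cdot)$ be convex, satisfy (3), and depend on $(\omega,x)$ as in Definition 8. Put*
$$W_L(\xi):=\inf_{u\in W_0^{1,p}(Q_L;\mathbb R^m)}(W(\omega,\xi+\nabla u))_{Q_L},\qquad\bar W:=\inf_L\mathbb E\,W_L.$$
*Then, with $C=C(d,m,p,\lambda)$, for all $\xi$ and $L$,*
$$0\le\mathbb E\,W_L(\xi)-\bar W(\xi)\le C(1+|\xi|^p)L^{-\frac d{d+1}}.$$

**Proof.** Take $H$ as in Example 4(b). Then $\nu_L(\xi,\eta)=W_L(\xi)+W'_L(\eta)$, where $W'_L$ is the corresponding infimum for $W^*$. The expectation of each term decreases to its infimum along $L=n!$. Hence $\bar H(\xi,\eta)=\bar W(\xi)+\inf_L\mathbb E\,W'_L(\eta)$. For $\eta\in\bar T(\xi)$ this gives
$$\mathbb E\,W_L(\xi)-\bar W(\xi)\le\mathbb E\,\nu_L(\xi,\eta)-\xi\cdot\eta,\tag{15}$$
and (9) applies. ■

Corollary 13 covers the degenerate $p$-Laplace energy $a(\omega,x)|\xi|^p$, with $\lambda^{-1}\le a\le\lambda$, for every $p\in(1,\infty)$.

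## 5 Optimality of the exponent

The two error terms in (13) suggest an example. Consider a deformation supported in a rod of length $L$ and width $s$. It can gain $(s^{d-1}L)^{-1/2}$ per unit volume from a random linear term, as in the argument of Imry and Ma [14]. A penalty on $|\partial_1u|$ charges it $s/L$. To rule out thinner rods, we use auxiliary components that imitate a penalty on higher derivatives.

In this section $m\ge2d^2-1$, the $\omega_i$ are independent uniform signs, and constants depend only on $d$ and $p$. Fix $\psi\in C_c^\infty(Q_1)$ with integral $1$, and put
$$\zeta(x):=\sum_i\omega_i\psi(x-i),\qquad \theta(x):=e^{2\pi\mathrm ix_1},\qquad\mu:=L^{-1/(d+1)}.$$
We arrange the first $2d^2-1$ components of $U:\mathbb R^d\to\mathbb R^m$ as one real function $u$ and complex functions $v_{j,l}$, where $2\le j\le d$ and $1\le l\le d+1$. Let $R=R(x,\nabla U)$ be the vector whose entries are $\partial_1u$ and
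$$\begin{aligned}R_{j,0}&:=\partial_1v_{j,1}-\theta\,\partial_2u,& R_{j,l}&:=\partial_1v_{j,l+1}-\partial_jv_{j,l}\quad(1\le l<d),\\ R_{j,d}&:=\mu\,\partial_1v_{j,d+1}-\partial_jv_{j,d},& R_{j,d+1}&:=-\partial_jv_{j,d+1}.\end{aligned}$$
For $\kappa\in(0,1]$ define
$$M_L(\omega,x,\nabla U):=|R(x,\nabla U)|+\kappa\,\zeta(x)\,\partial_2u.$$
As a function of its matrix argument $\xi$, this is convex and positively homogeneous, and $|M_L|\le C|\xi|$.

**Lemma 14** *There are constants $C_1$ and $L_0$ such that the following holds for $L\ge L_0$ and $\kappa:=1/(C_1\log L)$.*

*(i) With probability at least $1-CL^{-2}$, one has $(M_L(\nabla U))_{Q_L}\ge0$ for all $U\in W_0^{1,p}(Q_L;\mathbb R^m)$.*

*(ii) There are $t\in\mathbb N$ and a random $U\in C_c^\infty(Q_t;\mathbb R^m)$ with $|\nabla U|\le1$ and*
$$\mathbb E\,(M_L(\nabla U))_{Q_t}\le-C^{-1}L^{-\frac d{d+1}}(\log L)^{-2d-2}.$$

**Proof.** (i) By density we may take $U\in C_c^\infty(Q_L;\mathbb R^m)$. The following sum telescopes:
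$$\sum_{l=0}^d\partial_1^l\partial_j^{d+1-l}R_{j,l}+\mu\,\partial_1^{d+1}R_{j,d+1}=-\theta\,\partial_j^{d+1}\partial_2u.\tag{16}$$
Suppose that $\zeta=\partial_1f+\sum_{j\ge2}\partial_j^{d+1}w_j$ on $Q_L$, with smooth $f$ and $w_j$. Multiply (16) by $\bar\theta w_j$ and integrate by parts. Using also $\int\partial_1f\,\partial_2u=\int\partial_2f\,\partial_1u$, we obtain
$$\Big|\int_{Q_L}\zeta\,\partial_2u\Big|\le C\max_\Psi\|\Psi\|_{C^{d+1}(Q_L)}\int_{Q_L}|R|,\tag{17}$$
where $\Psi$ ranges over the functions $\partial_2f$, $\partial_jw_j$ and $\mu w_j$.

To find such a decomposition, extend $\zeta|_{Q_L}$ antiperiodically in $x_1$ and periodically in the other variables. The extension is smooth and has a Fourier series
$$\sum_k\hat\zeta(k)e^{\mathrm ik\cdot x},\qquad k\in\tfrac\pi L(2\mathbb Z+1)\times\tfrac{2\pi}L\mathbb Z^{d-1}.$$
Put $\varrho(k):=\max\{|k_1|^{1/(d+1)},|k_2|,\dots,|k_d|\}$. Since $|k_1|\ge\pi/L$, we have $\varrho(k)\ge\mu$. Assign each $k$ to the first index at which this maximum is attained. Let $f$ have the coefficients $\hat\zeta(k)/(\mathrm ik_1)$ at the frequencies assigned to $1$, and let $w_j$ have the coefficients $\hat\zeta(k)/(\mathrm ik_j)^{d+1}$ at those assigned to $j$. All other coefficients are zero.

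Each $\Psi$ then has coefficients $a(k)\hat\zeta(k)$, where $a$ is deterministic and $|a(k)|\le\varrho(k)^{-d}$. Hence
$$\partial^\alpha\Psi(x)=\int_{Q_L}J(x-y)\,\partial^\alpha(1-\Delta)\zeta(y)\,dy,\qquad J(x):=L^{-d}\sum_k\frac{a(k)\,e^{\mathrm ik\cdot x}}{1+|k|^2}.$$
For $r\ge\mu$, at most $CL^dr^{2d}$ frequencies satisfy $\varrho(k)\le r$. Also, $|k|\ge\varrho(k)$ whenever $\varrho(k)\ge1$. Summing over dyadic ranges of $\varrho$, we get
$$\int_{Q_L}|J(x-y)|^2dy\le L^{-d}\sum_k\frac{\varrho(k)^{-2d}}{(1+|k|^2)^2}\le C\log L.$$
By the Cauchy–Schwarz inequality on each cell, for $|\alpha|\le d+2$ we can write $\partial^\alpha\Psi(x)=\sum_i\omega_ib_i$ with deterministic $b_i$ and $\sum_i|b_i|^2\le C\log L$.

Khintchine's inequality and the Sobolev embedding on each cell give, for $n\ge d+1$ and with $C$ independent of $n$,
$$\mathbb E\,\|\Psi\|_{C^{d+1}(Q_L)}^n\le L^d\big(C\sqrt{n\log L}\big)^n.$$
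Take $n:=\lceil(d+2)\log L\rceil$. By Markov's inequality, $\|\Psi\|_{C^{d+1}(Q_L)}\le C\log L$ outside an event of probability at most $L^de^{-n}\le L^{-2}$. Now (17) gives (i) for a suitable $C_1\ge1$.

(ii) For an integer $K\ge1$ to be chosen, let
$$s:=\lceil K/\mu\rceil,\qquad t:=Ks^{d+1},\qquad D:=(0,t)\times(0,s)^{d-1}.$$
Fix a nonzero $\varphi\in C_c^\infty(Q_1)$ and define
$$u(x):=s\,\varphi\Big(\frac{x_1}t,\frac{x_2}s,\dots,\frac{x_d}s\Big),$$
$$v_{j,l}:=\frac{\theta\,\partial_j^{l-1}\partial_2u}{(2\pi\mathrm i)^l}\quad(l\le d),\qquad v_{j,d+1}:=\frac{\theta\,\partial_j^d\partial_2u}{\mu\,(2\pi\mathrm i)^{d+1}}.$$
The remaining components of $U$ are zero. Since $\mu s\ge1$, we have $|\nabla U|\le1$ once $\varphi$ has been multiplied by a small constant.

Direct differentiation gives $|\partial_1u|\le Cs/t$, $\ |R_{j,l}|\le C/t$ for $l\le d$, and $|R_{j,d+1}|\le C\mu^{-1}s^{-d-1}$. Thus $|R|\le C_2K^{-1}s^{-d}$.

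Moreover, $\int_D\zeta\,\partial_2u=\sum_i\omega_ib_i$, where
$$b_i=(\partial_2\varphi)(i_1/t,i_2/s,\dots,i_d/s)+O(1/s).$$
If $L_0$ is large, then $s$ is large and $\sum_ib_i^2\ge|D|/C$. Since $|D|=Ks^{2d}$, Khintchine's inequality gives
$$\mathbb E\,|(\zeta\,\partial_2u)_D|\ge C_3^{-1}K^{-1/2}s^{-d}.$$

Tile $Q_t$ by translates of $D$. On each tile use the translate of $U$ or of $-U$, whichever makes the linear term nonpositive. The resulting field has expected mean energy at most
$$s^{-d}\big(C_2K^{-1}-\kappa\,C_3^{-1}K^{-1/2}\big).$$
For $K:=\lceil(2C_2C_3/\kappa)^2\rceil$, this is at most $-C_2K^{-1}s^{-d}\le-C^{-1}\mu^dK^{-d-1}$. As $K\le C(\log L)^2$, (ii) follows. ■

It remains to combine the integrands $M_L$ into one medium.

**Theorem 15** *Let $d\ge2$, $m\ge2d^2-1$ and $p\in(1,\infty)$. There are a random convex integrand $W$ as in Corollary 13 and matrices $\xi_L$ such that, for all large $L$,*
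$$\mathbb E\,W_L(\xi_L)-\bar W(\xi_L)\ge C^{-1}(1+|\xi_L|^p)\,L^{-\frac d{d+1}}(\log L)^{-2d-2}.$$
*Hence, for these $m$, the exponent $d/(d+1)$ cannot be increased in Theorem 11 or in Corollary 13, even if the constant is allowed to depend on the medium.*

**Proof.** Fix $\xi_*\in E$ with $|\xi_*|=1$, and put $a_L:=2^L$ and $\xi_L:=a_L\xi_*$. For a small $\varepsilon>0$ define
$$P_L(\xi):=p\,a_L^{p-1}\xi_*\cdot\xi-(p-1)a_L^p+\varepsilon\,a_L^{p-1}M_L(\omega,x,\xi-\xi_L),$$
$$W(\omega,x,\xi):=\max\Big\{\tfrac12|\xi|^p,\ \sup_{L\ge L_0}P_L(\xi)\Big\}.$$
This integrand is convex and has the form required in Definition 8. Since
$$P_L(\xi)\le(p+C\varepsilon)\,a_L^{p-1}|\xi|-(p-1-C\varepsilon)\,a_L^p,\tag{18}$$
it satisfies (3) when $\varepsilon$ is small.

We claim that, for small $\varepsilon$ independent of $L$,
$$W(\xi)=P_L(\xi)\quad\text{whenever }|\xi-\xi_L|\le\varepsilon a_L.\tag{19}$$
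On this ball $P_L(\xi)\ge(1-C\varepsilon)a_L^p\ge\frac12|\xi|^p$. For $L'\ne L$, the ratio $\tau:=a_{L'}/a_L$ lies outside $(\frac12,2)$, and (18) gives
$$a_L^{-p}P_{L'}(\xi)\le(p+C\varepsilon)(1+\varepsilon)\tau^{p-1}-(p-1-C\varepsilon)\tau^p.$$
The function $p\tau^{p-1}-(p-1)\tau^p$ attains its maximum value $1$ only at $\tau=1$. So, as $\varepsilon\to0$, the supremum of the right-hand side over such $\tau$ tends to a number less than $1$. This proves (19), and we fix $\varepsilon$ accordingly.

Since $W\ge P_L$ and $W\ge0$, Lemma 14(i) gives
$$\mathbb E\,W_L(\xi_L)\ge(1-CL^{-2})\,a_L^p.$$
Now test $W_t(\xi_L)$ with $\varepsilon a_LU$, where $t$ and $U$ come from Lemma 14(ii). By (19),
$$\bar W(\xi_L)\le\mathbb E\,W_t(\xi_L)\le a_L^p\Big(1-\varepsilon^2C^{-1}L^{-\frac d{d+1}}(\log L)^{-2d-2}\Big).$$
Subtracting gives the stated lower bound. The assertion about Theorem 11 follows from (15). ■

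**Remark:** The slopes $\xi_L$ depend on $L$. Rescaling as in Step 4 of the proof of Theorem 11 gives instead the fixed slope $\xi_*$, with media that depend on $L$ but share their growth constants. We do not know whether the rate can be improved when both the medium and the slope are fixed, or when $m=1$. □
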